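# Which Step Bounds Can a Wait-Free Lock Quote on Arrival?

Claude

*Autonomous unpublished manuscript*

## Abstract

A retrospective wait-free lock bounds the steps of a call by the calls that were present when it arrived. The known bound, however, uses one thunk length for all critical sections, including those of later arrivals. We ask which bounds are possible when thunks declare different lengths.

Let $g(T,M)$ be a proposed bound for a call of length $T$ that finds active calls whose lengths form the multiset $M$. Assume that $g$ is monotone in $M$ and at least $|M|+\max M$. We prove that a deterministic helpable thunk lock with bound $O(g)$ exists if and only if $g$ satisfies one Kraft-type inequality. Necessity holds for arbitrary base objects, provided that thunks are black boxes and $M$ is fixed before the caller runs any thunk. Sufficiency uses fetch-and-increment, CAS and unbounded arrays, and fixes $M$ at the call's second step.

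For example, with unboundedly many processes, $O((|M|+1)T+\max M)$ is impossible. It remains impossible if the first term is multiplied by $\log(|M|+2)$ or by $\log T$. It becomes possible with the geometric mean of these two factors.

## 1 Introduction

Retrospective wait-freedom appears to make the cost of a call independent of the future. In Che's SeniorLock [4], a call that finds $\beta$ older calls active finishes in $O((\beta+1)(T+1))$ steps, however many calls come after it.

The future is still present in $T$, which bounds every thunk ever submitted to the lock. A constant-length call can be made to execute an arbitrarily long thunk submitted after it (Section 7). Even if later arrivals are excluded, the bound charges a short call the full length of every long call ahead of it.

Suppose instead that the lock must *quote* each call a step bound, based on the call's own length and the lengths of the calls then active. Which quotes can it honor?

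We answer this question up to a constant factor, for monotone quotes that allow one step per active call. A quoting rule $g(T,M)$ is a *tariff*. For a list of lengths $T_1,\dots,T_k$, put $g_i=g(T_i,\{T_1,\dots,T_{i-1}\})$. The *load* of the tariff is

$$K(g)=\sup_{k,\;T_1,\dots,T_k}\ \sum_{i=1}^{k}\frac{T_i}{\max_{j\ge i}g_j}. \tag{1}$$

A lock that honors $g$ can exist only if $K(g)\le 4$. Conversely, we present QuoteLock, in which a call takes $O(K(g)\,g(T,M)+|M|+\max M)$ steps under every asynchronous schedule. The term $\max M$ is unavoidable.

Formula (1) mentions neither schedules nor primitives, and it is easy to evaluate. The table lists some consequences for unboundedly many processes, with $m=|M|$.

| Bound, up to a constant factor | Achievable? |
|---|---|
| $T+\sum_{L\in M}L$ | yes |
| $f(m)\,T+\max M$, with $f\ge1$ nondecreasing | iff $\sum_r 1/f(r)<\infty$ |
| $(m+1)\,T\,h(T)+\max M$, with $h\ge 1$ nondecreasing | iff $\sum_c 1/h(2^c)<\infty$ |
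| $(m+1)\,T\log^a(m+2)\log^b T+\max M$, with $a,b\ge0$ | iff $a+b>1$, or $a+b=1$ and $a,b>0$ |
| $T+\sum_{L\in M}T\varphi(L/T)+\max M$, with $\varphi(x)=o(x)$ | no |

The threshold in the second row was found by Moulin [8] for a sequential queue. Formula (1) extends it to guarantees that depend arbitrarily on the lengths.

**Contributions.**

1. We define tariffs and their load, and give a lock that honors every tariff of finite load, up to a constant factor and the additive terms above (Sections 2–6). It uses fetch-and-increment (FAI) and CAS, and no atomic minimum.
2. We show why a call must publish its thunk before it is quoted, and why lengths must be declared (Section 7).
3. We prove that finite load is necessary whatever the base objects, and derive the table (Section 9).

## 2 Model and tariffs

**Processes.** Deterministic asynchronous processes communicate through atomic base objects. Each has at most one outstanding call, and their number is unbounded unless stated otherwise. A step is one shared-memory access, and local computation is free. A call is *active* from its invocation to its response, which we place immediately after its last step. Logarithms have base two, and $\max\emptyset=0$.

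**Thunks.** We use the interface of [3, 4]. A call $\mathsf{Lock}(D)$ supplies a fresh descriptor containing a thunk, a result field and a flag $D.\mathit{done}$. A *run* is one process's execution of the thunk from its beginning. The flag is set only after some run finishes.

Thunks are concurrently idempotent: all runs together have the effect of one, and steps after the first finished run have no effect. The *logical interval* of a thunk extends from its first step to the end of its first finished run. Thunks are black boxes, so a lock can complete one only by running it.

We add one field. The *length* $T_D\ge2$ is a declared integer bound on the number of steps in a run. The procedure $D.\mathsf{run}()$ takes $O(T_D)$ steps and returns with $D.\mathit{done}$ true.

**Definition 1 (Helpable thunk lock [4]).** A call returns only after its descriptor is done. Each logical interval lies within its call, and distinct logical intervals are disjoint.

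**Definition 2 (Tariff).** A lock designates one step of each call as its *cutoff*. The caller must reach it after finitely many of its own steps, before returning and before taking any thunk step. The *incumbents* of $D$ are the other calls active immediately after its cutoff. Their lengths form the multiset $M_D$, and $m_D=|M_D|$.

A *tariff* is a positive function $g(T,M)$ that is nondecreasing in $M$ under multiset inclusion. A lock *honors* $g$ if, in every execution, every call $D$ takes at most $g(T_D,M_D)$ steps.

Incumbents include all calls active at the cutoff, as in [5]. The seniors of [4] are those among them with smaller keys. A monotone bound in terms of seniors implies the same bound in terms of incumbents, so our lower bounds cover both.

**Definition 3 (Staircase).** A *staircase* for $g$ is a list $(T_1,x_1),\dots,(T_k,x_k)$ with

$$x_1\ge\dots\ge x_k\qquad\text{and}\qquad x_i\ge g(T_i,\{T_1,\dots,T_{i-1}\}).$$

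Its load is $\sum_i T_i/x_i$.

For given lengths, the smallest admissible $x_i$ is $\max_{j\ge i}g_j$. Hence $K(g)$ is the supremum of the loads of all staircases. Clearly $K(\lambda g)=K(g)/\lambda$, and increasing $g$ cannot increase $K(g)$.

**Test thunks.** The lower bounds use the *test thunk* of length $T$, every run of which reads a dummy register exactly $T$ times. Suppose that time is divided into rounds and each process takes at most one thunk step per round. Then a finished run spans at least $T$ rounds, which gives:

> **(R)** The completed logical interval of a test thunk of length $T$ contains at least $T-1$ round boundaries. Distinct intervals contain distinct boundaries.

## 3 From ticket order to a waiting period

**Overtaking must be allowed.** A lock that serves calls in ticket order makes a short call pay for all long incumbents. Any substantially smaller quote requires the short call to overtake them.

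**Overtaking must be limited.** Suppose the lock always serves the smallest quote first. Submit a new short call whenever the previous one returns. Each has few incumbents and a small quote, and a long call can starve behind them.

**The waiting period.** QuoteLock makes each call wait for about as long as its quote before it becomes eligible. This costs the call only a constant factor. In exchange, later arrivals cannot obtain service by returning quickly and coming back. At any instant, the calls in the second half of their waiting periods form a staircase. The load therefore limits the rate at which later arrivals can bring work forward.

**A clock without synchrony.** Waiting is measured in *ticks* of a sequential server that all callers simulate together. A caller can advance the server by one tick in $O(1)$ steps, apart from thunk runs, so it never depends on another process for the passage of time. A thunk of length $T$ occupies the server for $T$ ticks.

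**Consistent quotes.** Two concurrent callers must not both ignore each other when computing their quotes. The server therefore admits calls in a single order. Each caller then computes its own quote and those of all unserved calls admitted before it.

## 4 The QuoteLock algorithm

Fix a tariff $g$ with $K(g)\le1$. A tariff of finite load is brought to this form by multiplying it by its load. One-entry staircases show that $g(T,M)\ge T$.

Callers modify four kinds of objects directly:

- $\mathit{Next}$ is a readable FAI counter, initially 1.
- $\mathit{Ann}[t]$ holds the descriptor with ticket $t$.
- $\mathit{Class}[n]$ holds the logarithm of the waiting period of the $n$th admitted call. Both arrays are initially $\bot$.
- $\mathit{State}$ points to an immutable record $s$. The record holds an instruction number $s.k$, initially 1, and the server's program counter and scalar variables.

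Every other array belongs to the server. Each of its cells holds a value and a stamp, initially 0. Callers may read the values.

**Algorithm 1: the caller.**

```
Lock(D)
 1   t ← Next.FAI()
 2   Ann[t] ← D                                        ▷ the cutoff
 3   Drive until No[t] ≠ ⊥
 4   Quote(No[t])
 5   Drive until D.done
 6   return D.result

Drive until φ
 7   loop
 8      s ← State
 9      if φ then return
10      Advance(s)

Advance(s)                        ▷ perform the next instruction of s
11   if it is "read X":        read X
12   if it is "write v to X":  (v′,k′) ← X
                               if k′ < s.k then X.CAS((v′,k′), (v,s.k))
13   if it is "call E":        if not E.done then E.run()
14   State.CAS(s, a fresh record holding the successor of s)

Quote(n)
15   V ← empty list;  i ← Succ[0]
16   while i < n do  append i to V;  i ← Succ[i]
17   append n to V;  M ← ∅
18   for each i in V, in increasing order, do
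19      Class[i].CAS(⊥, ⌈log(4·g(T_i, M))⌉);  add T_i to M
```

The $n$th admitted call is *job $n$*. Its descriptor is $\mathit{Job}[n]$ and its length is $T_n$. The array $\mathit{No}$, initially $\bot$, maps tickets to job numbers. The server also keeps three structures:

- $P$ is a singly linked list of the tickets not yet admitted.
- $(\mathit{Succ},\mathit{Pred})$ is a doubly linked list of the job numbers not yet selected for service.
- $\mathit{Queue}[c]$ is a FIFO list, initially empty, for each class $c$.

The first two lists initially contain all positive integers in order, after a sentinel 0. Initially $\mathit{cur}=\mathit{last}=\mathit{Mask}=0$, $\mathit{lim}=\mathit{nxt}=1$ and $\mathit{job}=\bot$. Let $\nu(\tau)$ be the exponent of 2 in $\tau$.

**Algorithm 2: the simulated server.**

```
for τ = 1, 2, … do                                     ▷ one tick
20   x ← P[cur]
21   if x ≥ lim then  cur ← 0;  lim ← Next.Read()      ▷ begin a sweep
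22   else if Ann[x] = ⊥ then  cur ← x
23   else  last ← last+1;  Job[last] ← Ann[x]          ▷ admit
           P[cur] ← P[x];  No[x] ← last
24   c ← Class[nxt]
25   if c ≠ ⊥ then                                     ▷ start a timer
        Ripe[nxt] ← τ + 2^c;  append nxt to Queue[c];  nxt ← nxt+1
26   Mark(ν(τ))
27   if job = ⊥ and Mask ≠ 0 then                      ▷ select
        c ← lowest set bit of Mask;  job ← pop(Queue[c]);  Mark(c)
        unlink job from (Succ,Pred);  stop ← τ + T_job − 1
28   if job ≠ ⊥ and τ = stop then  call Job[job];  job ← ⊥

Mark(c)
29   bit c of Mask ← [Queue[c] is nonempty and Ripe[its head] ≤ τ]
```

A tick has $O(1)$ instructions. It *begins* when its first record is installed in $\mathit{State}$.

Write $c_n$ for the class of job $n$ and $a_n$ for the tick at which its timer starts. Timers start in admission order. The job's *window* is the real interval $[a_n,a_n+2^{c_n})$, after which the job is *ripe*. A set bit of $\mathit{Mask}$ always refers to a ripe queue head, so only ripe jobs are selected.

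A selected job *occupies* $T_n$ consecutive ticks, and its thunk is called in the last of them. Different jobs occupy disjoint sets of ticks.

### 4.1 Two orders that matter

**The state is read before the exit test.** If lines 8 and 9 were exchanged, a caller could find its flag false, pause, and then read a record from the distant future. That record might call the long thunk of a later arrival.

**The ticks precede the thunk.** If a thunk ran in the first tick that it occupies, its caller could return at once. A new call would then pay for the remaining ticks, although their owner is not an incumbent.

## 5 Safety

**Lemma 1 (Simulation).** The records installed in $\mathit{State}$ describe one execution of Algorithm 2. Each instruction takes effect once, while its record is current. When $\mathsf{Advance}(s)$ returns, $s$ is no longer current.

*Proof.* Records are fresh, so $\mathit{State}$ never repeats a value. The last claim follows from line 14.

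For the other claims, induct on the instruction number $k$. Suppose that record $k$ is current and all earlier instructions have taken effect. Stamps only increase, so the cell written by an instruction $j<k$ has stamp at least $j$. A CAS on behalf of instruction $j$ expects a smaller stamp and fails. Thus only instruction $k$ can change a cell, and it can do so once.

The process that installs record $k+1$ executes lines 11–13 while record $k$ is current. If the instruction is a read, it obtains a value held during that period. If it is a write, the process applies it or finds that another process has. If it is a call, the descriptor is done before line 14. ∎

**Theorem 1 (Safety).** QuoteLock is a helpable thunk lock.

*Proof.* A descriptor is admitted only after line 2 of its call. It is admitted, queued and selected at most once, so at most one record calls it. No run starts before that record is installed, and some run finishes before the record is replaced. The logical interval therefore lies in the period during which this record is current, and these periods are disjoint. The caller returns only after reading that its descriptor is done. ∎

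## 6 Progress at finite load

Fix a call $D$. We may assume that its caller takes steps until it returns, since this only increases its cost. By Lemma 1, the server then keeps running until $D$ is done.

**Lemma 2 (Admission).** $D$ is admitted within $2m_D+4$ ticks of its cutoff, counting the tick then in progress. Every call admitted before $D$ took its ticket before that cutoff.

*Proof.* A *sweep* lasts from one reset at line 21 to the next. It examines the unadmitted tickets below $\mathit{lim}$ in increasing order, one per tick. Call a sweep *late* if its read of $\mathit{Next}$ follows the cutoff of $D$.

A sweep that is not late examines only tickets issued before the cutoff. If $D$ is still unadmitted when the first late sweep begins, that sweep has $\mathit{lim}$ above the ticket of $D$ and finds $D$ announced. It admits $D$ after examining only smaller tickets. This proves the second claim.

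A ticket issued before the cutoff and still unadmitted after it belongs to $D$ or to an incumbent. After the tick in progress, there are thus at most $m_D+1$ examinations in the current sweep, one reset, and $m_D+1$ examinations in the next sweep. ∎

We will repeatedly use the following consequence.

> **(I)** A call that is admitted before $D$, and is not done at some time after the cutoff of $D$, is an incumbent of $D$.

A job number is *linked* until line 27 redirects the $\mathit{Succ}$ pointer of its predecessor. A linked job is not done.

**Lemma 3 (Traversal).** The list built in lines 15–16 contains every $i<n$ that is linked when the traversal ends. It contains only numbers that were linked when the traversal began.

*Proof.* While $i$ is linked, $\mathit{Succ}[i]$ is the least linked number above $i$. Afterward, $\mathit{Succ}[i]$ never changes. Suppose that $i$ was linked when the traversal began, as the sentinel was. Then the value read from $\mathit{Succ}[i]$ was the least linked number above $i$ at some time during the traversal. Since unlinking is permanent, both claims follow by induction along the traversal. ∎

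**Lemma 4 (Quotes).** Let $D$ be job $n$, and suppose that its timer starts.

1. If $J$ is a set of jobs smaller than $n$, all linked when that timer starts, then $2^{c_n}\ge4\,g(T_n,\{T_j:j\in J\})$.
2. $2^{c_n}<8\,g(T_D,M_D)$.

*Proof.* The class was posted by some $\mathsf{Quote}(n')$ with $n'\ge n$, using the members of its list below $n$. That traversal began after $D$ was admitted and ended before the timer started. By Lemma 3, these members include $J$. By Lemma 3 and (I), they are all incumbents of $D$. Both claims follow from line 19 and the monotonicity of $g$. ∎

**Lemma 5 (Window packing).** If the windows of a set of jobs lie in an interval of length $X$, their total length is at most $X/2$.

*Proof.* Let $H_i=[a_i+2^{c_i-1},\,a_i+2^{c_i})$ be the second half of the window of job $i$. Fix a real $u$, and list the jobs of the set with $u\in H_i$ in admission order.

Their ages $u-a_i$ decrease along the list. Membership in $H_i$ means that $c_i=\lfloor\log(u-a_i)\rfloor+1$, so their classes are nonincreasing.

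If $j$ precedes $i$ in the list, then $a_i\le u<a_j+2^{c_j}$. Job $j$ is therefore unripe, and still linked, when the timer of $i$ starts. By Lemma 4(1), the pairs $(T_i,2^{c_i}/4)$ form a staircase. Since $K(g)\le1$,

$$\sum_{i:\,u\in H_i}\frac{T_i}{2^{c_i}}\le\frac14 .$$

Integrating over the given interval yields $\sum_i T_i/2\le X/4$. ∎

**Lemma 6 (Waiting time).** Let $D$ be job $n$. If its timer starts at tick $a$, its thunk is called at a tick $e$ with

$$e-a+1\le52\,g(T_D,M_D)+2\max M_D .$$

*Proof.* Put $c=c_n$ and $G=2^c$. Let $e\ge a$ be any tick such that the thunk of $D$ has not been called in an earlier tick. It suffices to bound $X=e-a+1$.

Let $\tau_1$ be the first tick at or after $a+G$ with $\nu(\tau_1)=c$. Then $\tau_1-a<3G$. From $\tau_1$ until $D$ is selected, the head of $\mathit{Queue}[c]$ is $D$ or an older job of the same class, and is ripe. Bit $c$ is therefore set at line 26 of tick $\tau_1$ and remains set throughout that period.

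It follows that every tick in $[\tau_1,e]$ is occupied, and every job selected in this range has class at most $c$. Divide the jobs that occupy these ticks into three groups.

*Jobs admitted after $D$.* Their timers start after $a$, and they are ripe by $e$. Their windows lie in $[a,e]$, so their total length is at most $X/2$ by Lemma 5.

*$D$ itself, and earlier jobs selected at or after $\tau_1$.* All are linked when the timer of $D$ starts. Each is therefore linked when the timer of any later member starts. All have class at most $c$. By Lemma 4(1), listing them in admission order with $x_i=G/4$ gives a staircase. Their total length is at most $G/4$.

*An earlier job selected before $\tau_1$.* At most one such job occupies a tick in $[\tau_1,e]$. It is an incumbent by (I), so its length is at most $\max M_D$.

Hence $X\le3G+X/2+G/4+\max M_D$. Now apply $G<8\,g(T_D,M_D)$ from Lemma 4(2). ∎

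**Lemma 7 (Cost of driving).** Suppose that all records that $D$ advances in one Drive loop belong to $X\ge1$ consecutive ticks. Suppose also that every job selected before the first of these ticks was admitted before $D$. Then the loop takes $O(X+\max M_D)$ steps.

*Proof.* By Lemma 1, $D$ advances each record at most once. This costs $O(X)$ steps apart from thunk runs.

A job that is both selected and called within the $X$ ticks occupies only ticks among them. Such jobs have total length at most $X$.

At most one other job is called in this range. If $D$ runs its thunk, then $D$ first read its flag as false at line 13. That job is an incumbent by (I). ∎

**Theorem 2 (Upper bound).** For every tariff $g$ of finite load, there is a helpable thunk lock from FAI, CAS and read/write registers, with its cutoff at the second step, in which every call $D$ takes

$$O\bigl(K(g)\,g(T_D,M_D)+m_D+\max M_D\bigr)$$

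steps. The implied constant does not depend on $g$.

*Proof.* Scale $g$ so that $K(g)=1$, and let $D$ be job $n$.

*Line 3.* Because line 8 precedes line 9, $D$ advances only records that were current after its cutoff and before $\mathit{No}[t]$ was written. Lemmas 2 and 7 bound the cost by $O(m_D+1+\max M_D)$.

*Line 4.* By Lemma 3 and (I), the list has at most $m_D+1$ members. The cost is $O(m_D+1)$.

*Line 5.* Let $b$ be the tick in progress when line 4 ends. Every job $i\le n$ now has a class, because it was either in the list or already selected. Those whose timers have not started are $D$ or incumbents, so there are at most $m_D+1$ of them. Each subsequent tick starts one timer until the timer of $D$ has started. Hence $a_n\le b+m_D+1$.

The records that $D$ advances belong to the ticks from $\min(a_n,b)$ to the tick $e$ of Lemma 6. A job selected before this range started its timer before $D$, so it was admitted before $D$. Lemmas 6 and 7 give $O(g(T_D,M_D)+m_D+1+\max M_D)$ steps.

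Finally, $g\ge2$ absorbs the additive constants. ∎

### 6.1 Several guarantees from one lock

**Corollary 1.** A single lock guarantees each call, up to a constant factor, the least of

$$T+\sum_{L\in M}L,\qquad (m+1)\,T\log^2T+\max M,\qquad (m+1)\,T\sqrt{\log(m+2)\log T}+\max M,$$

where $T=T_D$, $M=M_D$ and $m=m_D$.

*Proof.* By Appendix A, each of these tariffs has finite load, and so does their minimum. Each is at least $m+\max M$. Apply Theorem 2. ∎

In particular, a constant-length call that finds $m$ incumbents of length $L$ takes $O(m+L)$ steps. On the same lock, every call takes at most a constant times the total length of itself and its incumbents.

## 7 Ablations: early cutoffs and undeclared lengths

### 7.1 The ticket step is too early

**Proposition 1.** A lock honors no tariff if its calls have not published their descriptors by their cutoffs. SeniorLock honors no tariff under any choice of cutoff.

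*Proof.* Run $D$ alone through its cutoff, so that $M_D=\emptyset$. Then run a call $Y$ with a test thunk of length $L$ until it takes its first thunk step. That step belongs to its own thunk, since $D$ is unpublished. Suspend $Y$ and resume $D$. The logical interval of $Y$ has begun, so $D$ must complete a run of $L$ steps before its own thunk can start. The length $L$ is arbitrary.

In SeniorLock, let an older call $E$ become owner and stall. Let $D$ run the thunk of $E$, reset the candidate, release the owner, and pause before publishing again. It has taken a thunk step, so its cutoff has passed, and $E$ was its only incumbent. The candidate and owner are now empty. A new call $Y$ of length $L$ can install itself and begin its thunk, and $D$ must again take $L$ steps. ∎

Thus a cutoff at line 1 of Algorithm 1 cannot work, while line 2 suffices.

### 7.2 Lengths must be declared

**Proposition 2.** Suppose that a lock can learn nothing about a thunk, including its length, before the thunk's first step. If it honors $g$, and $M$ consists of $k$ copies of $L$, then $g(T,M)\ge k(L-1)$ for every $T$.

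*Proof.* Run $k+1$ calls with test thunks of length $L$ through their cutoffs. Then schedule them in rounds, with one step per active call. Let $D$ be the call whose logical interval comes last. By (R), $D$ takes at least $k(L-1)$ steps before that interval begins.

Replace its thunk by one of length $T$. The execution is unchanged up to that point, and $M_D\subseteq M$. ∎

## 8 Implementation assumptions and limits

**Memory.** QuoteLock uses unbounded arrays and nonwrapping counters, and does not reclaim memory. Each call uses $O(1)$ array cells, and each Advance allocates one record. Every register holds $O(1)$ pointers and integers. In particular, $\mathit{Mask}$ has no more bits than the largest waiting period. A value and its stamp are updated by one CAS, like the owner pair of [4].

**Computation.** Evaluating $g$ and locating a bit are local operations and are not counted.

**Scope of the upper bound.** When all lengths are equal, Theorem 2 does not supersede [4]. SeniorLock fixes its charge one step earlier, counts only smaller tickets, and has three resident objects. Our characterization also leaves open tariffs that are much smaller than $|M|$.

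**Scope of the lower bound.** Section 9 concerns deterministic locks with black-box thunks. It does not apply to algorithms that exploit the semantics of their critical sections.

## 9 Finite load is necessary

The results of this section allow arbitrary base objects of arbitrary size.

**Proposition 3 (One blocking thunk).** Every honored tariff satisfies $g(T,M)\ge\max M$.

*Proof.* Run a call with a test thunk of length $L$ alone until its first thunk step, and suspend it. A second call, of length $T$, must complete a run of that thunk before starting its own. Hence $g(T,\{L\})\ge L$. The claim follows by monotonicity. ∎

Submitting all calls of a staircase at once would only bound their total length by the largest quote. To obtain the full sum in (1), we resubmit each call periodically, with nested periods.

**Theorem 3 (Lower bound).** If a lock for $N$ processes honors $g$, every staircase for $g$ with at most $N$ entries has load less than 4. With unboundedly many processes, $K(g)\le4$.

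*Proof.* Let $(T_i,x_i)_{i\le k}$ be a staircase. Every call takes a step, so $x_i\ge1$. Let $y_i<2x_i$ be the least power of two that is at least $x_i$. Then $y_j$ divides $y_i$ whenever $j\ge i$.

Use processes $1,\dots,k$ and rounds $u=0,\dots,y_1-1$. Round $u$ has two parts.

1. For each $i$ with $y_i\mid u$, in increasing order, process $i$ invokes a call with a test thunk of length $T_i$ and runs alone through its cutoff.
2. Every active call takes one step.

We claim that a call invoked by process $i$ in round $u$ returns by the end of round $u+y_i-1$. In particular, the schedule is well defined.

Induct on the order of invocation. For every $j\ge i$, we have $y_j\mid u$. By induction, the previous call of process $j$ has returned, and no process $j>i$ has yet invoked a call in round $u$. The incumbents of the new call therefore consist of at most one call from each process $j<i$. The call takes at most

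$$g(T_i,\{T_1,\dots,T_{i-1}\})\le y_i$$

steps. It takes a step in every round until it returns, which proves the claim.

Process $i$ thus completes $y_1/y_i$ calls within the $y_1$ rounds. The first part of a round contains no thunk steps, so (R) applies. There are $y_1-1$ round boundaries, and hence

$$\sum_i\frac{y_1}{y_i}(T_i-1)<y_1 .$$

Since $T_i\le2(T_i-1)$ and $y_i<2x_i$, we obtain $\sum_iT_i/x_i<4$. ∎

**Theorem 4 (Characterization).** Let $g$ be a tariff with $g(T,M)\ge|M|+\max M$. Some lock honors a constant multiple of $g$ if and only if $K(g)<\infty$. In that case, the infimum of the achievable multiples lies between $K(g)/4$ and $O(K(g)+1)$.

*Proof.* Apply Theorem 3 to the multiple of $g$, and Theorem 2 to $g$. ∎

**Corollary 2 (Thresholds).** Every entry of the table in Section 1 holds.

*Proof.* Appendix A determines in each case whether the load is finite. If it is infinite, apply Theorem 3. If it is finite, apply Theorem 2, whose additive terms are absorbed by the stated bound. For the second row, this uses $(m+1)/f(m)\le\sum_r1/f(r)$. ∎

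The last row says that a fixed price per incumbent cannot give long incumbents a vanishing fraction of their full price. It excludes, for example, the processor-sharing charge $\sum_{L\in M}\min(T,L)$.

**Corollary 3 (Fixed population).** For $N\ge2$ processes, the least $\lambda$ such that some lock honors $\lambda\,((|M|+1)T+\max M)$ is $\Theta(\log N)$.

*Proof.* For the lower bound, use Theorem 3 and the $N$-entry staircase of Appendix A.3 with $f(r)=r+1$.

For the upper bound, let $H=\sum_{r=1}^N1/r$. Put $f(r)=(r+1)H$ for $r<N$, and $f(r)=2^{r+1}H$ otherwise. Then $\sum_r1/f(r)\le2$, and only values $r<N$ occur. Apply Theorem 2 to the tariff $f(|M|)T$. ∎

## 10 Relation to earlier work

Che [4] introduced retrospective wait-freedom and obtained it for thunks with a uniform length bound. Hadzilacos, Thiessen and Toueg [5] had proved a bound linear in the contention at the timestamp step, for atomic state transitions. Both use FAI together with an order-comparing update. Neither gives a bound in terms of individual lengths. Randomized wait-free locks [2] also assume a uniform bound on critical sections.

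The closest scheduling result is due to Moulin [8]. He characterized the slowdown guarantees that a sequential online server can offer as a function of the queue length at release, through a summability condition on their reciprocals. The threshold in the second row of our table is his. Theorem 4 treats arbitrary monotone dependence on the lengths, and holds for wait-free locks whose thunks cannot be preempted.

An additive term for the longest job is familiar from packetized fair queueing [9]. Holding jobs back and then serving them by static priority is the structure of rate-controlled queueing [12]. Scheduler-cooperative locks [10] account for unequal critical sections in a blocking setting.

Our simulation uses standard cooperative helping [1, 7, 11] and the idempotent thunks of [3]. The sweep over announced calls resembles flat combining [6].

## 11 Conclusion

When thunks declare their lengths, a wait-free lock can bound each call without reference to the number or the lengths of later arrivals. Among monotone bounds that are at least $|M|+\max M$, the achievable ones are exactly those of finite load. FAI and CAS achieve all of them up to a constant factor, and no stronger base object enlarges the class. It remains open whether the same guarantees can be combined with memory proportional to the current contention.

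## Appendix A: Computing loads

For the lower bounds on load, note that any list of lengths becomes a staircase when every $x_i$ is set to a common upper bound on the $g_i$.

**A.1 Minima.** We have $K(\min(g,g'))\le K(g)+K(g')$. Given a staircase for the minimum, assign each entry to a tariff that attains the minimum there. By monotonicity, the two subsequences are staircases for $g$ and $g'$.

**A.2 The sum tariff.** For $g=T+\sum_{L\in M}L$, every $x_i$ is at least $x_k\ge\sum_jT_j$. Hence $K(g)\le1$.

**A.3 A factor depending on the number of incumbents.** If $g\ge f(|M|)T$, then $T_i/x_i\le1/f(i-1)$. Hence $K(g)\le\sum_{r\ge0}1/f(r)$.

Conversely, let $g=f(|M|)T+\max M$. Fix $k$, take $X\ge2f(k-1)$, and put $T_i=\lceil X/f(i-1)\rceil$. Then $g_i\le X+f(i-1)+X+1\le3X$. This gives a $k$-entry staircase of load at least $\frac13\sum_{r<k}1/f(r)$.

**A.4 A factor depending on the length.** Let $g=(|M|+1)Th(T)+\max M$. Suppose a staircase has $n_c>0$ lengths in $[2^c,2^{c+1})$. The last of these entries has $x_i\ge n_c2^ch(2^c)$, and therefore so do the others. Together they contribute at most $2/h(2^c)$. Hence $K(g)\le2\sum_{c\ge1}1/h(2^c)$.

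Conversely, fix $C$ and $X\ge2^C$. For $c=C,\dots,1$ in this order, list $\lfloor X/(2^ch(2^c))\rfloor$ copies of $2^c$. A copy of $2^c$ has position at most $2X/(2^ch(2^c))$, so every $g_i$ is at most $3X$. As $X\to\infty$, the load tends to $\frac13\sum_{c=1}^C1/h(2^c)$.

**A.5 Mixed logarithms.** Let $g=(|M|+1)T\log^a(|M|+2)\log^bT+\max M$. Sections A.3 and A.4 settle the cases with $ab=0$.

Suppose that $a,b>0$ and $a+b=1$. In a $k$-entry staircase, every $x_i$ is at least $x_k\ge k$. The entries with $T_i\le\sqrt{k/i}$ therefore contribute at most $\sum_{i\le k}(ki)^{-1/2}\le2$.

For the remaining entries, put $n=\lfloor\log k\rfloor$. If $2^j\le i<2^{j+1}$, then

$$\log(i+1)\ge\frac{j+1}2,\qquad \log T_i\ge\max\Bigl(1,\frac{n-j-1}2\Bigr)\ge\frac{n-j+1}4 .$$

The sum of $1/i$ over one such range is at most 1. These entries thus contribute at most

$$4\sum_{j=0}^n(j+1)^{-a}(n-j+1)^{-b}\le\frac4a+\frac4b .$$

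To verify the last inequality, split the sum at $n/2$. The terms with $j\le n/2$ sum to at most $(n/2+1)^{-b}(n/2+1)^{1-a}/(1-a)=1/b$. The other half is symmetric.

If $a,b>0$ and $a+b>1$, then $g$ dominates the tariff with exponents $a/(a+b)$ and $b/(a+b)$, so its load is also finite.

If $a+b<1$, use the *dyadic list*: for $j=0,\dots,n$, list $2^j$ copies of $2^{n-j+1}$. Its total length is $(n+1)2^{n+1}$. Every $g_i$ is at most $2^{n+2}(n+1)^{a+b}+2^{n+1}$. The load is at least $(n+1)^{1-a-b}/3$, which is unbounded.

**A.6 Per-incumbent prices.** Let $g=T+\sum_{L\in M}T\varphi(L/T)+\max M$, where $\varphi\ge0$ and $\varphi(x)=o(x)$ as $x\to\infty$. An entry at level $j$ of the dyadic list has

$$g_i\le2^{n+2}+2^{n-j+1}\sum_{l\le j}2^l\varphi(2^{j-l})\le2^{n+2}+2^{n+1}\sum_{d=0}^n2^{-d}\varphi(2^d)=o(n2^n).$$

The total length is $(n+1)2^{n+1}$, so $K(g)=\infty$.
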